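# Computing the Exact Radius of Robust Feasibility of Mixed-Integer Linear Programs with Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exact computation of the radius of robust feasibility of a mixed-integer linear program with rational data. The uncertainty set of each constraint is a scaled copy of one of $k$ ellipsoids or polytopes. For fixed $k$, we show that a finite radius is an algebraic number of polynomial degree and bit length, and that it can be found exactly from polynomially many mixed-integer linear feasibility tests. The underlying theorem reduces, in polynomial time, a mixed-integer system with a fixed number of second-order cone constraints and any number of linear inequalities to a linear system with the same integer variables. No boundedness or Slater condition is needed. Feasibility of such systems is therefore in NP, and it is in P when the number of integer variables is also fixed. When $k$ is unrestricted, and flat ellipsoids and certain constraints are allowed, deciding whether the radius is at least one is PP-hard, and W[1]-hard in the parameter $k$, even with one integer variable. In particular, mixed-integer second-order cone feasibility is not in NP unless NP = coNP.

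**Keywords** Radius of robust feasibility · Mixed-integer program · Ellipsoidal uncertainty · Second-order cone program · Computational complexity

**Mathematics Subject Classification** 90C11 · 90C17 · 90C25 · 90C60

## 1 Introduction

Planning models usually combine discrete decisions with coefficients that have been estimated. Robust optimization [1, 2] protects a decision against estimation errors by imposing each constraint for all coefficients in an uncertainty set. If these sets are too large, no decision remains. The radius of robust feasibility is the scale at which this happens.

For continuous linear programs, a formula for the radius was obtained in [3] under ball uncertainty. Chuong and Jeyakumar [4] extended it to any compact convex neighborhood of the origin that is shared by all constraints. For an ellipsoid, their formula expresses the squared radius as the value of a convex quadratic program, which can be found exactly in polynomial time. Liers, Schewe and Thürauf [5] introduced integer variables and constraint-dependent, possibly flat, uncertainty sets, and gave numerical methods based on fractional programming and binary search. Bounds for conic programs appear in [6].

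With several ellipsoids, the robust counterpart is a mixed-integer second-order cone system, and its exact solution is much less understood. Linear inequalities together with *one* quadratic inequality are well studied. The convex continuous case is in P [7], the mixed-integer case is in NP [8], and the convex case with a fixed number of integer variables is in P [9]. Two nonconvex quadratic inequalities can already force integer solutions of exponential length (see [8]). The polynomial algorithms in [10, 11] require a fixed total number of constraints, and that in [12] requires a fixed number of variables. A recent bound for continuous robust linear programs with ellipsoidal uncertainty is exponential in the dimensions [13].

The purpose of this paper is to show how the exact problem depends on the number $k$ of different uncertainty shapes. The setting of [4] has $k=1$. For rational data we prove the following.

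- For fixed $k$, robust feasibility reduces in polynomial time to mixed-integer *linear* feasibility with the same integer variables (Theorem 3.1). The radius can be computed exactly by polynomially many such tests (Corollary 3.2). The numbers of variables and constraints, and the dimensions of the ellipsoids, are unrestricted.
- For unrestricted $k$, with flat ellipsoids and certain constraints allowed, comparing the radius with $1$ is PP-hard even with one integer variable. It is also W[1]-hard in the parameter $k$ (Theorem 4.1).

Thus, membership in NP and Lenstra's theorem extend from mixed-integer linear systems to every fixed number of second-order cones. Both fail for an unrestricted number, unless NP = coNP. To our knowledge, neither conclusion was known.

Our approach draws on several earlier ideas. Eliminating many variables in favor of a few multipliers follows the spirit of [10, 11], and slicing a convex set along bounded integer directions is used in [12]. The new step is to organize the slicing into at most $k+1$ rounds, whatever the dimension. The hardness proof builds on the simulation of arithmetic by conic duality in [14] and on the extraction of counts from digits in [15]. Here the new step is to evaluate a polynomial of any degree with a bounded number of cones.

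In Sect. 2, we bound the length of mixed-integer solutions and describe the radius. Section 3 gives the algorithms and Sect. 4 the hardness results. The Appendix contains the proof of an elimination lemma.

## 2 An Exact Description of the Radius of Robust Feasibility

We first fix notation and recall two known results. The norm $\|\cdot\|$ is Euclidean, and ri and aff denote the relative interior and the affine hull. For $x=(z,y)\in\mathbb R^p\times\mathbb R^{n-p}$ we put $\Pi x:=z$, and we call $x$ *mixed-integer* if $z\in\mathbb Z^p$. The *length* of an integer is its number of bits. The length of an integer vector, polynomial or system is the largest length of its coefficients.

**Lemma 2.1** (See [16, Theorem 14.16]) *Consider a first-order formula over $\mathbb R$ with $\ell\ge1$ free variables and a bounded number of quantifier blocks, of sizes $n_1,\dots,n_r$. Suppose that it is built from integer polynomials of degree at most $d$, $d\ge2$, and length at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(n_1\cdots n_r)}$ and length $\tau d^{O(\ell n_1\cdots n_r)}$. These bounds do not depend on the number of polynomials.*

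**Lemma 2.2** (Flatness theorem; see [17]) *There are integers $\omega_q=O(q^2)$ with the following property. Let $K\subset\mathbb R^q$ be compact and convex with nonempty interior. If $\max_{w,w'\in K}a^\top(w-w')>\omega_q$ for all $a\in\mathbb Z^q\setminus\{0\}$, then the interior of $K$ contains an integer point.*

The objective plays no part in feasibility, so we describe an uncertain program (PU) by its constraints. For $\alpha\ge0$, its robust counterpart is
$$x\in\mathbb Z^p\times\mathbb R^{n-p},\qquad a_j^\top x\le b_j\quad\forall (a_j,b_j)\in(\bar a_j,\bar b_j)+\alpha w_jZ_{i(j)},\quad j=1,\dots,m. \tag{PR$_\alpha$}$$
The nominal data and the weights $w_j\ge0$ are rational. A constraint with $w_j=0$ is *certain*. Each of the *shapes* $Z_1,\dots,Z_k\subset\mathbb R^{n+1}$, $k\ge1$, is one of the following:

- an ellipsoid $\{M^{1/2}u:\|u\|\le1\}$ with rational $M\succeq0$, called *flat* if $M$ is singular;
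- a polytope $\{T\xi:G\xi\le g\}$ with rational data that contains the origin.

We assume that (PR$_0$) is feasible.

**Definition 2.1** (Radius of robust feasibility; cf. [4, 5]) The radius of (PU) is
$$\rho:=\sup\{\alpha\ge0:(\mathrm{PR}_\alpha)\text{ is feasible}\}.$$

Let $\sigma_i$ be the support function of $Z_i$. With new continuous variables $t_i$, the robust constraints become
$$\bar a_j^\top x+w_jt_{i(j)}\le\bar b_j,\qquad \alpha\sigma_i(x,-1)\le t_i.$$
For an ellipsoid, $\sigma_i(v)=\|Cv\|$ with $C$ rational. To find $C$ in polynomial time, diagonalize $M$ by rational congruence, write each pivot $a/b$ as $ab/b^2$, and split $ab$ into squares using its binary expansion. For a polytope, linear programming duality replaces $\alpha\sigma_i(v)\le t_i$ by $\mu\ge0$, $G^\top\mu=T^\top v$, $\alpha|g^\top\mu|\le t_i$.

After renaming the variables, (PR$_\alpha$) therefore asks for a mixed-integer point of
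$$S(\alpha):=\{x:\ Ax\le b,\ \ \alpha\|B_ix+c_i\|\le d_i^\top x+e_i,\ i=1,\dots,k\},\tag{1}$$
where all data are integers. We always include the implied inequalities $d_i^\top x+e_i\ge0$ in $Ax\le b$. Conversely, every system (1) is a robust counterpart with $k$ ellipsoidal shapes: each conic constraint comes from one uncertain inequality, and the linear constraints are certain.

Let $L\ge2$ be the binary size of the input. All auxiliary systems below have $O(k)$ conic constraints, $L^{O(1)}$ variables, and $L^{O(1)}$ rows in each $B_i$. Only their length $\tau\ge1$ needs to be tracked.

**Definition 2.2** An integer object is *$\tau$-short* if its length is at most $\tau L^{O(k)}$. A real number is *$\tau$-simple* if it is a root of a nonzero $\tau$-short polynomial of degree $L^{O(k)}$. A set in a space of bounded dimension is *$\tau$-simple* if it is a finite Boolean combination of sign conditions on such polynomials.

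The constants in a conclusion depend only on those in the hypotheses. We use three standard facts [16].

- **(F1)** A set defined from $\tau$-simple sets by a first-order formula with boundedly many variables is $\tau$-simple, by Lemma 2.1.
- **(F2)** The boundary points of a $\tau$-simple subset of $\mathbb R$ are $\tau$-simple. By Thom's lemma, a $\tau$-simple number forms a $\tau$-simple singleton.
- **(F3)** A $\tau$-simple number has absolute value at most $2^{\tau L^{O(k)}}$. Two distinct ones differ by at least $2^{-\tau L^{O(k)}}$.

The next lemma explains why the number of variables does not enter the exponents.

**Lemma 2.3** *Consider a system of length $\tau$,*
$$Ax\le b,\qquad g_i(\theta)\|B_ix+c_i\|\le d_i(\theta)^\top x+e_i(\theta),\quad i=1,\dots,k',\tag{2}$$
*where $k'=O(k)$ and $g_i,d_i,e_i$ are affine in $\theta\in\mathbb R^3$. The set of $\theta$ for which all $g_i(\theta)\ge0$ and (2) has a real solution is $\tau$-simple.*

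*Proof* See Appendix. □

A linear inequality that depends on $\theta$ is counted in (2) as a conic constraint with $g_i=0$.

For a nonempty convex set $S$, define the subspaces
$$V(S):=\operatorname{span}\{(z,1):z\in\Pi S\},\qquad W(S):=\{a\in\mathbb R^p:\ \sup_{z\in\Pi S}|a^\top z|<\infty\}.$$
Let $J$ be the interval of those $\alpha\ge0$ with $S(\alpha)\ne\emptyset$. The *critical values* of (1) are the finite endpoints of $J$ and the points of $J$ at which $V(S(\alpha))$ or $W(S(\alpha))$ is not locally constant. They depend only on the continuous relaxation.

**Lemma 2.4** *Let (1) have length $\tau$. In (i) and (ii), let $\alpha\in J$ be $\tau$-simple.*

(i) *$S(\alpha)$ has a point of norm at most $2^{\tau L^{O(k)}}$. For every $\tau$-short vector $a$, the supremum of $a^\top x$ on $S(\alpha)$ is infinite or $\tau$-simple.*

(ii) *Each of $V(S(\alpha))\cap\mathbb Q^{p+1}$ and $W(S(\alpha))\cap\mathbb Q^p$ has a $\tau$-short basis and is defined by $\tau$-short equations.*

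(iii) *There are finitely many critical values, and they are $\tau$-simple.*

*Proof* For (i), add $\|x\|\le r$, or $a^\top x\ge r$, and apply Lemma 2.3 with parameters $(\alpha,r)$, followed by (F1)–(F3).

Write $V$ and $W$ for the two subspaces, and let $c$ be a $0/1$ vector. We claim that $\operatorname{dist}(c,V)$ and $\operatorname{dist}(c,W^\perp)$, as functions of $\alpha\in J$, have $\tau$-simple graphs.

Homogenizing (1) with a variable $t\ge0$ gives the closed cone $\widehat S$ generated by $S(\alpha)\times\{1\}$. Hence
$$\operatorname{dist}(c,V)=\inf\{r:\ (x,t),(x',t')\in\widehat S,\ \|(z-z',t-t')-c\|\le r\}.$$
The closed symmetric convex set $\operatorname{cl}(\Pi S(\alpha)-\Pi S(\alpha))$ is the sum of its lineality space and a compact set. That lineality space is $W^\perp$, and so
$$\operatorname{dist}(c,W^\perp)=\sup_{\lambda>0}\ \inf\{r:\ x,x'\in S(\alpha),\ s=\lambda,\ \|z-z'-sc\|\le rs\}.$$
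Both systems have the form (2), with parameters among $\alpha,\lambda,r$. The claim follows from Lemma 2.3 and (F1).

By polarization, the squares of these distances determine the orthogonal projectors onto $V$ and $W$. As $\alpha$ increases, $V$ decreases and $W$ increases, so they change finitely often. Thus (iii) follows from the claim, Lemma 2.3, (F1) and (F2).

For (ii), we use the absolute logarithmic height $h$ [18, Chap. 3]. It is invariant under conjugation and inversion, and it equals $\log\max\{|u|,|v|\}$ at a reduced fraction $u/v$. For a nonzero integer polynomial $P$,
$$h(P(\gamma_1,\dots,\gamma_s))\le\log\|P\|_1+\sum_i(\deg_iP)\,h(\gamma_i).$$
A $\tau$-simple number has height at most $\tau L^{O(k)}$. Hence each of $V,W$ is the kernel of a matrix $N$ whose entries satisfy such a bound.

A rational vector annihilated by $N$ is annihilated by all Galois conjugates of $N$. The span of the rows of these conjugates is Galois invariant, so its reduced row echelon basis is rational. The entries of this basis are quotients of minors formed from at most $p+1$ conjugate rows. They therefore have height at most $\tau L^{O(k)}$. Clearing denominators gives the required equations, and the echelon form gives a basis of their solutions. □

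We call a convex set $C\subset\mathbb R^p$ *saturated* if $\operatorname{aff}C$ is a rational affine subspace containing an integer point, and every rational linear form bounded on $C$ is constant on $C$. Whether $\Pi S$ is saturated depends only on $V(S)$ and $W(S)$.

**Lemma 2.5** *Let $C\subset\mathbb R^p$ be convex with rational affine hull. Let the rows of $T$ be a basis of the rational forms bounded on $C$. If $G:=\{z\in\operatorname{aff}C:Tz=\beta\}$ meets both $\operatorname{ri}C$ and $\mathbb Z^p$, then $C\cap G$ is saturated.*

*Proof* Take $z_0\in G\cap\operatorname{ri}C$. Then $\operatorname{aff}(C\cap G)=G$. Let $U\subset C$ be a compact relative neighborhood of $z_0$. Its image $TU$ is a neighborhood of $\beta$ in $\operatorname{aff}TC$, and $TC$ is bounded. So there is $\varepsilon>0$ such that, for every $z\in C$, some $z'\in U$ satisfies $Tz'=\beta-\varepsilon(Tz-\beta)$. This means that
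$$(z'+\varepsilon z)/(1+\varepsilon)\in C\cap G.$$
A rational form bounded on $C\cap G$ is therefore bounded on $C$. It is a combination of the rows of $T$, and hence is constant on $G$. □

**Lemma 2.6** *Let (1) have length $\tau$, and let $\alpha$ be $\tau$-simple. If $\Pi S(\alpha)$ is saturated, then its relative interior contains a $\tau$-short integer point.*

*Proof* By Lemma 2.4(ii), $G:=\operatorname{aff}\Pi S(\alpha)$ is given by $\tau$-short equations. We can write $G\cap\mathbb Z^p=z_0+H\mathbb Z^q$, where $q=\dim G$ and $z_0,H$ are $\tau$-short. Indeed, Cramer's rule gives a short rational point of $G$ and $q$ independent short integer directions, and one reduces modulo these directions.

The case $q=0$ is clear. Otherwise, adjoin variables $w$ with $z=z_0+Hw$. The set $K$ of feasible $w$ is convex with nonempty interior, and no nonzero integer form is bounded on it.

For each coordinate direction, consider the supremum of the lengths of the segments in $K$ with that direction. It is positive, and it is the supremum of a linear form over a system made from two copies of (1). By Lemma 2.4(i) and (F3), $K$ contains a segment of length $\delta=2^{-\tau L^{O(k)}}$ in each coordinate direction.

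For each nonzero integer $a$ with $\|a\|_\infty\le\omega_q/\delta$, there are also $w,w'\in K$ with $a^\top(w-w')\ge\omega_q+1$. All these pairs of points solve $\tau$-short systems. By Lemma 2.4(i), they can be chosen with norm at most $2^{\tau L^{O(k)}}$.

Let $K'\subset K$ be the convex hull of the chosen points. It has nonempty interior. Its width exceeds $\omega_q$ in every nonzero integer direction: the coordinate segments take care of $\|a\|_\infty>\omega_q/\delta$, and the other pairs take care of the rest. Lemma 2.2 gives an integer $w$ in the interior of $K'$, and $z_0+Hw$ is the required point. □

**Theorem 2.1** (Short mixed-integer solutions) *Let (1) have length $\tau$, let $\alpha\ge0$ be $\tau$-simple, and let $x^*\in S(\alpha)$ be mixed-integer. Then $S(\alpha)$ has a mixed-integer point whose integer part has length at most $\tau L^{O(k^2)}$. This point can be chosen to satisfy strictly every conic constraint that $x^*$ satisfies strictly.*

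*Proof* Turn the linear inequalities active at $x^*$ into equations. We shall add further equations, all satisfied by $x^*$. Put
$$\varphi_i(x):=\alpha\|B_ix+c_i\|-d_i^\top x-e_i.$$
For a set $S$ obtained in this way, let $I(S):=\{i:\varphi_i\equiv0\text{ on }S\}$. We claim that, if $S'\subset S$ are two such sets, then
$$I(S')=I(S)\quad\Longrightarrow\quad S'\cap\operatorname{ri}S\ne\emptyset.\tag{3}$$

For each $i\notin I(S')$, choose a point of $S'$ with $\varphi_i<0$. Let $\hat x$ be the average of these points and $x^*$. At $\hat x$, the remaining linear inequalities and the conic constraints outside $I(S)$ are strict.

For $i\in I(S)$, the polynomial $\alpha^2\|B_ix+c_i\|^2-(d_i^\top x+e_i)^2$ vanishes on $S$, and hence on $\operatorname{aff}S$. The inequality $d_i^\top x+e_i\ge0$ is among the linear constraints, so it holds on $\operatorname{aff}S$ near $\hat x$. Thus $\varphi_i=0$ there. It follows that $\hat x\in\operatorname{ri}S$, which proves (3).

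A *round* replaces the current set $S$ by $S''$ through two cuts.

1. Obtain $S'$ by imposing on $(z,1)$ the integer equations of $V(S)\cap\mathbb Q^{p+1}$. They define a rational affine subspace $F\subset\operatorname{aff}\Pi S$ that contains $z^*:=\Pi x^*$.
2. Obtain $S''$ by imposing $Tz=Tz^*$, where the rows of $T$ are the basis of $W(S')\cap\mathbb Q^p$ given by Lemma 2.4(ii).

The entries of $Tz^*$ are integers. They are values of forms bounded on $S'$, so Lemma 2.4(i) bounds them, however large $z^*$ may be. Each round uses Lemma 2.4 a bounded number of times in succession, with integer data and the same $\alpha$. It therefore multiplies the length by at most $L^{O(k)}$, with a constant independent of the round.

At most $k$ cuts can enlarge $I$. Hence, in one of the first $k+1$ rounds, neither cut does so. For this round, (3) shows that $F$ meets $\Pi(\operatorname{ri}S)=\operatorname{ri}\Pi S$, and so $\operatorname{aff}\Pi S'=F$. It also shows that the second cut meets $\operatorname{ri}\Pi S'$. By Lemma 2.5, $\Pi S''$ is saturated.

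The system defining $S''$ has length $\tau L^{O(k^2)}$. Lemma 2.6 gives an integer point of the required length in $\operatorname{ri}\Pi S''$, and we lift it to $x'\in\operatorname{ri}S''$. If $\varphi_i(x')=0$, convexity forces $\varphi_i\equiv0$ on $S''$, and so $\varphi_i(x^*)=0$. This proves the last assertion. □

Theorem 2.1 does not by itself determine $\rho$, because the solutions may escape to infinity as $\alpha\uparrow\rho$. The next theorem deals with this possibility.

**Theorem 2.2** (Exact description of the radius) *If $\rho<\infty$, then $\rho$ is a critical value of a system obtained from (1) by adding integer linear equations of length $L^{O(k^2)}$. Consequently, $\rho$ is a root of a nonzero integer polynomial of degree $L^{O(k)}$ and length $L^{O(k^2)}$. If $p=0$, the length is $L^{O(k)}$.*

*Proof* If $p=0$ or $\rho=0$, then $\rho$ is an endpoint of $J$, and Lemma 2.4(iii) applies. Otherwise, take $\alpha_s\uparrow\rho$ and mixed-integer points $x_s\in S(\alpha_s)$. Passing to a subsequence, we may assume that the active linear inequalities and the set $I:=\{i:B_ix_s+c_i=0\}$ do not depend on $s$.

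Let $E$ be the rational affine subspace given by the corresponding equations, and put $S_0(\alpha):=S(\alpha)\cap E$. If $\alpha<\alpha_s$, then $x_s$ satisfies the conic constraints outside $I$ strictly, while those in $I$ are linear on $E$. Thus
$$\operatorname{aff}S_0(\alpha)=E\quad\text{and}\quad x_s\in\operatorname{ri}S_0(\alpha)\qquad(0\le\alpha<\alpha_s).\tag{4}$$
If $\rho$ is critical for $S_0$, we are done. Otherwise, let $\alpha_*$ be the largest critical value of $S_0$ below $\rho$. It is $L$-simple.

We first bound $\rho-\alpha_*$ from below. Apply Theorem 2.1 to $S_0(\alpha_*)$ and a point $x_s$ with $\alpha_s>\alpha_*$. The resulting point has an integer part $z'$ of length $L^{O(k^2)}$. It is strict in the conic constraints outside $I$, so it remains feasible at some level above $\alpha_*$.

The supremum $\rho'$ of the levels at which $S_0(\alpha)$ has a point with $z=z'$ therefore satisfies $\alpha_*<\rho'\le\rho$. It is $L^{O(k^2)}$-simple by Lemma 2.4(iii). By (F3), there is a rational $\alpha'\in(\alpha_*,\rho)$ whose numerator and denominator have length $L^{O(k^2)}$.

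Let the rows of $T$ be the basis of $W(S_0(\alpha'))\cap\mathbb Q^p$ given by Lemma 2.4(ii). For large $s$, Lemma 2.4(i) shows that the integer vectors $T\Pi x_s$ have length $L^{O(k^2)}$. Along a subsequence, they equal a fixed vector $\beta$. Put
$$S_1(\alpha):=\{x\in S_0(\alpha):Tz=\beta\}.$$
The subspace $W(S_0(\alpha))$ is constant on $(\alpha_*,\rho)$. By (4) and Lemma 2.5, $\Pi S_1(\alpha)$ is saturated for all $\alpha\in(\alpha',\rho)$.

If $\rho$ were not critical for $S_1$, then $\Pi S_1(\alpha)$ would also be saturated for some rational $\alpha>\rho$. Lemma 2.6 would give a mixed-integer point of $S(\alpha)$, contrary to the definition of $\rho$. Hence $\rho$ is critical for $S_1$, and Lemma 2.4(iii) gives the bounds. □

**Example 2.1** (A radius approached only at infinity) Take $z\in\mathbb Z^2$, the nominal constraints $-z_1\le-\frac12$ and $-z_2\le0$, unit weights, and the shape $Z=\{(u_1,u_2,u_1/2):\|u\|\le1\}$. The robust counterpart is
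$$\alpha\|(z_1-\tfrac12,z_2)\|\le\min\{z_1-\tfrac12,z_2\}.$$
For $\alpha<1/\sqrt2$, its real solutions form a two-dimensional cone with apex $(\frac12,0)$, which contains integer points. At $\alpha=1/\sqrt2$ they form a ray without integer points, and for larger $\alpha$ only the apex remains.

Thus $\rho=1/\sqrt2$, a level at which both $V$ and $W$ change. The continuous relaxation has infinite radius, while each fixed integer point tolerates only levels below $\rho$.

## 3 Exact Computation for a Fixed Number of Shapes

In this section, we turn the preceding bounds into algorithms in the Turing model. We need a rational version of the polyhedral approximation of Ben-Tal and Nemirovski [19]. The version below uses the repeated folding of a parabola, as in [20].

**Lemma 3.1** *For $u\in\mathbb R^q$, $t\in\mathbb R$ and $N\ge1$, consider the following linear system in variables $v_{l,j}$, $1\le l\le q$, $0\le j\le N$:*
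$$\begin{gathered}v_{l,0}\ge|u_l|,\qquad v_{l,j+1}\ge|v_{l,j}-2^{-j-1}t|\quad(j<N),\qquad v_{l,N}\le2^{-N}t,\\ \sum_{l}\sum_{j<N}\bigl(2^{-j}v_{l,j}-4^{-j-1}t\bigr)\le t.\end{gathered}\tag{5}$$
*If $\|u\|\le t$, then (5) is solvable. If (5) is solvable, then $\|u\|\le(1+q4^{-N})t$.*

*Proof* We use the identity
$$v^2=(v-2^{-j-1}t)^2+t(2^{-j}v-4^{-j-1}t).$$
A solution of (5) has $t\ge0$, and telescoping gives $\|u\|^2\le q4^{-N}t^2+t^2$.

Conversely, let $\|u\|\le t$ and take equality in the first two groups of constraints. Then $0\le v_{l,j}\le2^{-j}t$ by induction. If $t>0$, telescoping shows that the last sum is at most $\|u\|^2/t\le t$. If $t=0$, all terms vanish. □

**Theorem 3.1** (Exact reduction to a linear system) *Let $\tau\ge L$, and let $\alpha\ge0$ be $\tau$-simple, given by a defining polynomial and an isolating interval. In time $(\tau L^{k^2})^{O(1)}$ one can construct a rational linear system, with the same integer variables $z$ as (1), such that:*

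(i) *it has a mixed-integer solution if $S(\alpha)$ has one;*

(ii) *the integer part of each of its mixed-integer solutions belongs to $\Pi S(\alpha)$.*

*If $p=0$, the time is $(\tau L^{k})^{O(1)}$.*

*Proof* By Theorem 2.1, we may impose $\|z\|_\infty\le R$ with $R=2^{\tau L^{O(k^2)}}$. Apply Lemma 2.4(i) with $z$ fixed. It gives a bound $R'$ of the same form such that every integer $z\in\Pi S(\alpha)$ in this box extends to a point of $S(\alpha)$ with $\|x\|_\infty\le R'$. Impose this bound as well.

Now fix an integer $z$ in the box, and add $\eta\ge0$ to the right side of every conic constraint. By compactness, the set of $\eta$ for which the system is solvable is empty or a closed half-line. By Lemma 2.3 and (F1)–(F3), its endpoint is either $0$ or larger than
$$\eta_0=2^{-\tau L^{O(k^2)}},$$
uniformly in $z$. Hence solvability with $\eta=\eta_0$ implies $z\in\Pi S(\alpha)$.

Let $\Omega\ge1$ bound $\|B_ix+c_i\|$ and $|d_i^\top x+e_i|$ on the box, and let $q$ bound the number of rows of each $B_i$. Choose a rational $\tilde\alpha\in[0,\alpha]$ and an integer $N$ with
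$$(\alpha-\tilde\alpha)\Omega\le\eta_0/2,\qquad q4^{-N}\Omega\le\eta_0/2.$$
Replace the $i$th conic constraint by (5), with $u=\tilde\alpha(B_ix+c_i)$ and $t=d_i^\top x+e_i$. By Lemma 3.1, no point of $S(\alpha)$ in the box is lost, and no solution violates a conic constraint by more than $\eta_0$. This gives (i) and (ii).

The numbers $R,R',\eta_0$ depend only on $\tau,L,k$, so the algorithm never carries out an elimination. If $p=0$, Theorem 2.1 is not needed, and every exponent $O(k^2)$ becomes $O(k)$. □

**Corollary 3.1** (A fixed number of second-order cones) *Fix $k$. Feasibility of rational mixed-integer systems with $k$ second-order cone constraints and arbitrarily many linear inequalities is in NP. It is in P if the number of integer variables is also fixed. Without integer variables, it can be decided in time $L^{O(k)}$.*

*Proof* Apply Theorem 3.1 with $\alpha=1$. Mixed-integer linear feasibility is in NP [21], and it is in P for every fixed $p\ge0$ [21, 22]. □

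**Corollary 3.2** (Computing the radius) *In time $L^{O(k^2)}$, with an oracle for mixed-integer linear feasibility in $p$ integer variables, one can decide whether $\rho$ is finite. If it is, one can also compute its minimal polynomial and an isolating interval, and decide whether it is attained. For fixed $k$ and $p$, this takes polynomial time without an oracle. For $p=0$, it takes time $L^{O(k)}$.*

*Proof* Theorem 2.2 bounds every finite radius by $2^{L^{O(k^2)}}$. One application of Theorem 3.1 above this bound decides finiteness. Bisection then gives $L^{O(k^2)}$ binary digits of $\rho$.

The minimal polynomial of an algebraic number can be recovered in polynomial time from an approximation whose precision is polynomial in given bounds on its degree and length [23]. Theorem 2.2 supplies these bounds, and (F3) supplies the isolating interval. A last application of Theorem 3.1, at $\alpha=\rho$, decides attainment. The remaining assertions follow as in Corollary 3.1, using the sharper bounds for $p=0$. □

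**Remark 3.1** For $p=0$ and one common nonsingular ellipsoid, $\rho^2$ is rational by [4, Corollary 3.1]. In general, the degree must grow with $k$. Let $\pi_i$ be the $i$th prime. Take the certain constraint $\sum_{i=1}^k y_i\le1$, and the constraints $-y_i\le0$ with right sides perturbed in $\alpha[-\sqrt{\pi_i},\sqrt{\pi_i}]$. Then $\rho=1/\sum_i\sqrt{\pi_i}$, which has degree $2^k$.

## 4 Hardness for an Unrestricted Number of Ellipsoids

We now show that the restriction on $k$ is essential as soon as one integer variable is present.

A *computation* is a sequence $s_0,\dots,s_K$ in which $s_0\in(0,1]$ is rational and every later term is of one of two kinds. It is either a product of two earlier terms, or the value of an integer polynomial at an earlier term lying in $(0,1]$. Polynomials are given by their full lists of coefficients.

**Lemma 4.1** *Suppose that a computation with $K\ge1$ and an integer $\Omega\ge\max_j|s_j|$ are given. In time polynomial in the description of the computation and in $\log\Omega$, one can construct a homogeneous rational system of linear constraints and $O(K)$ second-order cone constraints, with a variable $t\ge0$ and linear forms $Y_0,\dots,Y_K$, such that:*

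(i) *the solutions with $t=1$ form a nonempty compact set;*

(ii) *every solution satisfies $Y_j=ts_j$ for all $j$.*

*Proof* We first express the computation through convex *gates* of two types:
$$f(s)=s^2,\qquad\text{and}\qquad f(s)=\sum_{l\ge1}\frac{\gamma_l}{s+l}\quad(s\ge0),$$
where the sum is finite and the $\gamma_l\ge0$ are rational. A product needs two gates, since $4ab=(a+b)^2-(a-b)^2$.

Let $P$ have degree at most $N$, let $s\in(0,1]$, and put $D(s):=\prod_{l=1}^{N+1}(s+l)$. By partial fractions, each of $P(s)/D(s)$ and $1/D(s)$ is a difference of two gates of the second type. With $\Delta:=2(N+2)!$, the number $s':=\Delta/D(s)-1$ is positive, and one more gate gives $1/(s'+1)=D(s)/\Delta$. A product then gives $P(s)$.

We thus obtain $M=O(K)$ gate values
$$v_j=f_j(\ell_j(v_1,\dots,v_{j-1})),$$
where the $\ell_j$ are rational affine functions of polynomial size. Each $s_j$ is an affine function of $v$, and all gates of the second type have positive arguments. The construction also gives an integer $\Lambda\ge1$ of polynomial length that bounds the absolute values of all derivatives $m_{ji}:=\partial_i(f_j\circ\ell_j)(v)$.

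Put $\Gamma:=3\Lambda+1$ and consider the convex program
$$\min\Bigl\{\sum_{j=1}^M\Gamma^{M-j}y_j:\ y_j\ge f_j(\ell_j(y)),\ j=1,\dots,M\Bigr\}.\tag{6}$$
We claim that $v$ is its unique solution. If $y$ is feasible, convexity gives
$$r_j:=y_j-v_j-\sum_{i<j}m_{ji}(y_i-v_i)\ge0.$$
The objective at $y$ exceeds that at $v$ by $\sum_j\mu_jr_j$, where $\mu_i=\Gamma^{M-i}+\sum_{j>i}m_{ji}\mu_j$. Backward induction gives $|\mu_i-\Gamma^{M-i}|\le\frac12\Gamma^{M-i}$, so every $\mu_i$ is positive. Since $r=0$ implies $y=v$, the claim follows.

A gate of the first type needs one cone. For a gate of the second type, discard the zero weights. Then $y\ge f(s)$ holds exactly when there are $u$ and $r$ with
$$\sum_l\gamma_lu_l^2\le sr,\quad s,r\ge0,\qquad \sum_l\frac{\gamma_l}{l}(1-u_l)^2\le y-r.$$
For $s>0$, this follows from $\min_u\{u^2/s+(1-u)^2/l\}=1/(s+l)$, and for $s=0$ it is immediate. After the weights are split into rational squares, these are two second-order cone constraints.

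Hence (6) takes the form $\min\{c^\top x:Gx+g\in\mathcal K\}$, where $\mathcal K$ is a product of $O(K)$ second-order cones. Its solution is unique, because $u$ and $r$ are determined when $s>0$ and $y=f(s)$. It is strictly feasible: evaluate the gates in order, adding a sufficiently small positive number at each one. Therefore the dual has a nonempty compact optimal set and there is no duality gap.

Consider the system
$$Gx+tg\in\mathcal K,\qquad \xi\in\mathcal K,\qquad G^\top\xi=tc,\qquad c^\top x+g^\top\xi\le0,\qquad t\ge0.$$
At $t=1$, it describes the optimal primal–dual pairs, which proves (i). At $t=0$, it describes the recession cone of that compact set, which is $\{0\}$. Thus $y=tv$ for every solution, and (ii) follows. □

Recall that the class PP contains both NP and coNP. Deciding whether a 3-CNF formula has at least a given number of satisfying assignments is PP-complete (see [24, Chap. 17]).

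**Theorem 4.1** (Hardness with one integer variable) *Consider nominally feasible programs (PU) with one integer variable and ellipsoidal shapes, where flat ellipsoids and certain constraints are allowed. Deciding whether $\rho\ge1$ is PP-hard under polynomial-time many-one reductions, and W[1]-hard in the parameter $k$. The same holds for deciding whether (PR$_1$) is feasible.*

*Proof* Take a graph on $\{0,\dots,g-1\}$ and integers $2\le\kappa\le g$ and $1\le h\le g^\kappa$. Let $\gamma$ be its number of ordered $\kappa$-cliques.

Deciding whether $\gamma\ge h$ is W[1]-hard in $\kappa$, already for $h=1$ [25]. It is also PP-hard. Indeed, given a 3-CNF formula with $\kappa$ clauses, take one vertex for each clause and each satisfying assignment of its variables. Join consistent assignments of different clauses. Then $\gamma$ is $\kappa!$ times the number of satisfying assignments. It therefore suffices to give a polynomial-time reduction from the question $\gamma\ge h$ with $k=O(\kappa^2)$.

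Put $N:=2g^2$. Number the pairs $i<j$ in $\{1,\dots,\kappa\}$ as $r(i,j)=0,1,\dots$, and set $X_{ij}:=X^{N^{r(i,j)}}$. Define
$$P(s):=\sum_{(u,v)\text{ adjacent}}s^{g^2-u-gv},\qquad P_0(s):=\sum_{u=0}^{g-1}s^u,$$
$$\Phi(X):=\prod_{i<j}P(X_{ij})\ \prod_{i=1}^\kappa P_0\Bigl(\prod_{j>i}X_{ij}\prod_{j<i}X_{ji}^{\,g}\Bigr).$$
A term of $\Phi$ chooses a vertex $u_i$ for each $i$ and an ordered adjacent pair $(u,v)$ for each $i<j$. In this term, $X_{ij}$ has exponent
$$g^2-u-gv+u_i+gu_j\in[1,N-1].$$
The exponent equals $g^2$ exactly when $(u,v)=(u_i,u_j)$. There are no carries in base $N$. Hence $\gamma$ is the coefficient of $X^e$ in $\Phi$, where $e:=g^2\sum_{i<j}N^{r(i,j)}$.

The coefficients of $\Phi$ are nonnegative, and their sum is at most $\Omega:=g^{\kappa^2}$. Put
$$Q:=4\Omega,\qquad \phi:=\Phi(1/Q),\qquad \varepsilon:=Q^{1-e}.$$
The terms of degree below $e$ contribute an integer to $\phi/\varepsilon$. Those of degree above $e$ contribute at most $\Omega/Q^2=1/(4Q)$. So the fractional part of $\phi/\varepsilon$ lies in $[\gamma/Q,(\gamma+\frac14)/Q]$, and it is less than $\frac12$. Consequently, $\gamma\ge h$ if and only if some integer $z$ satisfies
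$$\frac hQ\,\varepsilon\le\phi+\varepsilon-z\varepsilon\le\frac\varepsilon2.\tag{7}$$
The real solutions of (7) form a nonempty compact interval of positive numbers.

Starting from $1/Q$, the numbers $\phi$ and $Q^{-e}$ are produced by a computation with $O(\kappa^2)$ steps. Its polynomials have degree at most $N$, and its values are bounded by $\Omega$. Take two copies of the system of Lemma 4.1, one with $t=1$ and one with $t=z$. The first supplies $\phi$ and $\varepsilon$ as linear forms, and the second supplies $z\varepsilon$. Thus (7) becomes a pair of linear inequalities.

Regard the result as $S(1)$ in (1), with $z$ as its only integer variable. To ensure nominal feasibility, add a variable $\sigma$ to the middle term of (7), together with the constraint $\alpha|\sigma|\le0$. This changes nothing for $\alpha>0$. The set $S(1)$ is nonempty and compact, and it has a mixed-integer point exactly when $\gamma\ge h$. In that case, $\rho\ge1$.

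Suppose that $\gamma<h$. As $\alpha\uparrow1$, the closed convex sets $S(\alpha)$ decrease to $S(1)$. One of them is bounded, since otherwise their recession cones would share a unit vector, and $S(1)$ would be unbounded. From that level on, their mixed-integer points form nested compact sets with empty intersection. One of these sets is empty, and so $\rho<1$. □

**Corollary 4.1** *Feasibility of rational second-order cone systems with one integer variable is not in NP unless NP = coNP. It is not in the polynomial hierarchy unless that hierarchy collapses.*

*Proof* The first assertion follows from Theorem 4.1 and coNP $\subset$ PP. The second follows from Toda's theorem that the polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ [26]. □

**Remark 4.1** The exponent in Theorem 2.1 must grow at least linearly in $k$. Apply Lemma 4.1 to $s_0=\frac12$ and $s_{j+1}=s_j^N$, with $N\ge K\ge2$, and impose $t=z$ and $Y_K=1$. This system has size $N^{O(1)}$ and $O(K)$ cones, and it forces $z=2^{N^K}$. Hence integer parts of length $L^{\Omega(k)}$ are sometimes necessary.

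## 5 Conclusions

For rational data and a fixed number of ellipsoidal or polytopic shapes, the exact radius of robust feasibility can be obtained from polynomially many linear feasibility problems with the original integer variables. With an unrestricted number of possibly flat ellipsoids and with certain constraints, one integer variable makes the exact problem PP-hard.

The algorithms use very high precision and are meant as complexity bounds. The hardness concerns exact comparison with a threshold and does not exclude useful approximations. We leave open the gap between $L^{\Omega(k)}$ and $L^{O(k^2)}$ for the length of solutions, and the complexity of the decision problem when $k$ is unrestricted and all variables are continuous.

## Appendix

*Proof of Lemma 2.3* Let $\mathcal E$ be the finite family of nonempty affine subspaces obtained by turning some rows of $Ax\le b$ into equations and imposing $B_ix+c_i=0$ for some indices $i$. This family does not depend on $\theta$.

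For $E\in\mathcal E$ and $\lambda,\nu\in\mathbb R_+^{k'}$, let $X_E(\theta,\lambda,\nu)$ be the unique minimizer on $E$ of the strongly convex quadratic function
$$\tfrac12\|x\|^2+\tfrac12\sum_i\nu_i\|B_ix+c_i\|^2-\sum_i\lambda_id_i(\theta)^\top x.\tag{8}$$
Choose a maximal independent set of equations of $E$, and apply Cramer's rule to the optimality conditions. The coordinates of $X_E$ are quotients of integer polynomials in $(\theta,\lambda,\nu)$ of degree $L^{O(1)}$ and length $\tau L^{O(1)}$. Their common denominator does not vanish for $\nu\ge0$.

Let $(2_\varepsilon)$ denote (2) with $\varepsilon$ added to the right side of each conic constraint. Fix $\theta$ with all $g_i(\theta)\ge0$. We claim that (2) is solvable if and only if
$$\exists R\ \ \forall\varepsilon>0\ \ \exists\lambda,\nu\ge0:\quad\bigvee_{E\in\mathcal E}\Bigl[\|X_E(\theta,\lambda,\nu)\|^2\le R\ \text{ and }\ X_E(\theta,\lambda,\nu)\text{ solves }(2_\varepsilon)\Bigr].\tag{9}$$

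If (9) holds, a limit point of these solutions as $\varepsilon\downarrow0$ solves (2).

Conversely, let $x^0$ solve (2), and let $x^\varepsilon$ be the solution of $(2_\varepsilon)$ of least norm. Then $\|x^\varepsilon\|\le\|x^0\|$. The point $x^0$ satisfies every conic constraint of $(2_\varepsilon)$ strictly, so Lagrange multipliers exist [27, Theorem 28.2].

Define $E$ by the linear inequalities active at $x^\varepsilon$ and by the equations $B_ix+c_i=0$ that hold there. The linear inequalities contribute nothing to the Lagrangian on $E$. Hence, for some $\lambda\ge0$, the point $x^\varepsilon$ minimizes on $E$ the function
$$\tfrac12\|x\|^2+\sum_i\lambda_i\bigl(g_i(\theta)\|B_ix+c_i\|-d_i(\theta)^\top x\bigr).\tag{10}$$
Put $\nu_i:=\lambda_ig_i(\theta)/\|B_ix^\varepsilon+c_i\|$ if the denominator is nonzero, and $\nu_i:=0$ otherwise. In the latter case, the $i$th norm vanishes on all of $E$.

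The restrictions of (8) and (10) to $E$ are thus differentiable at $x^\varepsilon$ and have the same derivative there. It follows that $x^\varepsilon=X_E(\theta,\lambda,\nu)$, which proves (9) with $R=\|x^0\|^2$.

After squaring the norm inequalities, keeping their sign conditions, and clearing denominators, (9) is a first-order formula with three free variables. Its quantifier blocks have sizes $1$, $1$ and $2k'$. Its polynomials have degree $L^{O(1)}$ and length $\tau L^{O(1)}$. Their number may be exponential, but this does not affect the bounds in Lemma 2.1, which gives the result. □

## References

1. Soyster, A.L.: Convex programming with set-inclusive constraints and applications to inexact linear programming. Oper. Res. **21**, 1154–1157 (1973)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. Goberna, M.A., Jeyakumar, V., Li, G., Vicente-Pérez, J.: Robust solutions to multi-objective linear programs with uncertain data. Eur. J. Oper. Res. **242**, 730–743 (2015)
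4. Chuong, T.D., Jeyakumar, V.: An exact formula for radius of robust feasibility of uncertain linear programs. J. Optim. Theory Appl. **173**, 203–226 (2017)
5. Liers, F., Schewe, L., Thürauf, J.: Radius of robust feasibility for mixed-integer problems. INFORMS J. Comput. **34**, 243–261 (2022)
6. Goberna, M.A., Jeyakumar, V., Li, G.: Calculating radius of robust feasibility of uncertain linear conic programs via semi-definite programs. J. Optim. Theory Appl. **189**, 597–622 (2021)
7. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
8. Del Pia, A., Dey, S.S., Molinaro, M.: Mixed-integer quadratic programming is in NP. Math. Program. **162**, 225–240 (2017)
9. Del Pia, A.: Convex quadratic sets and the complexity of mixed integer convex quadratic programming. arXiv preprint (2023)
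10. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13 (1993)
11. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14**, 20–52 (2005)
12. Khachiyan, L., Porkolab, L.: Integer optimization on convex semialgebraic sets. Discrete Comput. Geom. **23**, 207–224 (2000)
13. Blanco, V., Magron, V., Martínez-Antón, M.: On the complexity of p-order cone programs. arXiv:2501.09828 (2025)
14. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. **156**, 2070–2078 (2008)
15. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. **38**, 1987–2006 (2009)
16. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
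17. Kannan, R., Lovász, L.: Covering minima and lattice-point-free convex bodies. Ann. Math. **128**, 577–602 (1988)
18. Waldschmidt, M.: Diophantine Approximation on Linear Algebraic Groups. Springer, Berlin (2000)
19. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
20. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
21. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
22. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**, 538–548 (1983)
23. Kannan, R., Lenstra, A.K., Lovász, L.: Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. Math. Comput. **50**, 235–250 (1988)
24. Arora, S., Barak, B.: Computational Complexity: A Modern Approach. Cambridge University Press, Cambridge (2009)
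25. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor. Comput. Sci. **141**, 109–131 (1995)
26. Toda, S.: PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. **20**, 865–877 (1991)
27. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
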